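# Exact Exponents for the Identifiability Index of Softmax Models with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data reveal a classifier's risk at best up to a permutation of the $k$ classes. Steinhardt and Liang proposed trusting the estimate when it beats random guessing by $\epsilon$. They certified this test with the *identifiability index*, the largest prior probability that a fixed predictor fits so well by chance. For softmax models with $d$ well-conditioned features, they conjectured an index of $\exp(-C(\epsilon/k)^2d)$. We show that, for perfectly conditioned features, their Gaussian prior achieves $e^{-\epsilon d}$ in the large-scale limit. Our main result determines the smallest index over all priors, features and input distributions. As $k\to\infty$, it is $\exp(-(1+o(1))\,\epsilon k\lfloor d/2\rfloor)$, uniformly for $d\ge2$ and $k^{-o(1)}\le\epsilon\le\log k-2$. For fixed $\epsilon$, the least dimension in which the index can certify the test is therefore $(2+o(1))\log(k)/\epsilon$. Finally, we construct a prior for which the test itself is valid in a dimension independent of $k$.

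## 1. Introduction

Given three conditionally independent, non-degenerate views, Steinhardt & Liang (2016a;b) estimate a model's *optimistic risk*, its smallest risk over all relabelings of the classes, from unlabeled data. A useless model might look good under one of these $k!$ relabelings by accident. How rich must the family of possible truths be before we can rule this out?

Steinhardt & Liang (2016a) address this question by placing a prior on the truth. Their identifiability index $\alpha$ is the largest prior mass within KL divergence $\log k-\epsilon$ of a single predictor, and an accident has probability at most $k!\,\alpha$. For softmax models with a Gaussian prior, the proof of their Theorem 4.4 gives $\alpha\le\exp(-(\epsilon/3k)^4/\gamma)$, where $\gamma\ge1/d$ measures the conditioning of the features. They conjecture that the right rate is $\exp(-C(\epsilon/k)^2d)$. We know of no later bound on the index.

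Here we determine how far their bound can be improved. The table gives the dimension at which $k!\,\alpha\le\delta$, for fixed $\epsilon\le1/20$ and $\delta\in(0,1)$ as $k\to\infty$.

| Setting | Dimension |
|---|---|
| Their theorem, $\gamma=1/d$ | $O(k^5\log(k)/\epsilon^4)$ suffices |
| Their conjecture | $O(k^3\log(k)/\epsilon^2)$ would suffice |
| Best prior, worst features with $\gamma=1/d$ | exactly $(1+o(1))\,k\log(k)/\epsilon$ |
| Best prior, best features | exactly $(2+o(1))\log(k)/\epsilon$ |

To bound the index from below for every prior, we cover the softmax family by few KL balls. This requires counting the labelings that $k$-class linear classifiers produce on about $kd$ points. Known counts use the Natarajan dimension (Daniely et al., 2015; Liu & Li, 2026) or sign patterns (Inaba et al., 1994; Anthony, 2026). They give $\exp(O(kd\log k))$, which does not force $d$ to grow with $k$. Aviran & Onn (2002) study the different regime of fixed $k$ and many points. We obtain the exact leading term, $k\lfloor d/2\rfloor\log k$. The proof adapts the sampling method of Clarkson & Shor (1989), and Seidel's (1995) proof of the asymptotic upper bound theorem, to constraints with one block of variables per class.

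Our results are as follows.

- **Gaussian prior:** in the large-scale limit, the index is at most $e^{-\epsilon/\gamma}$ for every $k$ (Theorem 2.1). For coordinate features, small $\epsilon$ and large $d$, no prior has a substantially better exponent (Theorem 2.2).
- **All priors and features:** as $k\to\infty$, the optimal exponent is $(1+o(1))\epsilon k\lfloor d/2\rfloor$ for $d\ge2$ and $k^{-o(1)}\le\epsilon\le\log k-2$ (Theorems 3.1 and 3.2).
- **Beyond the index:** for spherical features in even dimension $d\ge6$, one explicit prior makes the accident probability at most $4/(\epsilon(d-4))$ for every $k$ (Theorem 4.1).

## 2. Framework and the Gaussian Prior

Fix $k\ge2$, an input distribution $\mu$, and measurable features $\phi(x)\in\mathbb R^d$. The softmax family is
$$p_\beta(j\mid x)\propto\exp(\beta_j^\top\phi(x)),\qquad \beta_1,\dots,\beta_k\in\mathbb R^d .$$
A *predictor* is any conditional distribution $q(j\mid x)$. Write $\mathrm D(p\,\|\,q)=\mathbb E_{x\sim\mu}\mathrm{KL}(p(\cdot\mid x)\,\|\,q(\cdot\mid x))$. The identifiability index of a prior $\nu$ over $\beta$ is
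$$\alpha_r(\nu)=\sup_q\ \nu\{\beta:\mathrm D(p_\beta\,\|\,q)\le r\}.$$
If $N$ balls $\{p:\mathrm D(p\,\|\,q)\le r\}$ cover the family, then every prior has $\alpha_r\ge1/N$.

For $x\sim\mu$ and $y\sim p_\beta(\cdot\mid x)$, the risk and optimistic risk are
$$R_\beta(q)=\mathbb E[-\log q(y\mid x)],\qquad \tilde R_\beta(q)=\min_{\sigma\in\mathrm{Sym}(k)}\mathbb E[-\log q(\sigma(y)\mid x)].$$
Thus $R_\beta(q)=\mathrm D(p_\beta\,\|\,q)+H_\beta$, where $H_\beta$ is the conditional entropy of $y$ given $x$. The test accepts when $\tilde R_\beta(q)\le r$. Its guarantee (Steinhardt & Liang, 2016a, Proposition 4.3) comes from the union bound
$$\nu\{\tilde R_\beta(q)\le r\}\le k!\,\alpha_r(\nu).\tag{1}$$

Throughout, $m=\lfloor d/2\rfloor$, logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**The conjectured rate.** Let $\mathcal N_\tau$ be the prior with independent $\beta_j\sim\mathcal N(0,\tau^2I)$. This is the prior used by Steinhardt and Liang, who also take $\tau$ large.

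**Theorem 2.1.** *Suppose $\phi(x)\ne0$ almost surely, and let $\gamma=\|\mathbb E[\phi\phi^\top/\|\phi\|_2^2]\|_{\mathrm{op}}$. For every $\epsilon>0$,*
$$\limsup_{\tau\to\infty}\alpha_{\log k-\epsilon}(\mathcal N_\tau)\le e^{-\epsilon/\gamma}.$$

So the conjectured bound holds, and its exponent can be multiplied by order $k^2/\epsilon$. The proof, in Section A, replaces Lipschitz concentration with the Brascamp–Lieb inequality.

**Two obstructions.** An exponent of order $\epsilon kd$ cannot be reached by changing only the prior, or only the features. Section B proves both statements.

**Theorem 2.2.** *Let $\mu$ be uniform on $\{1,\dots,d\}$ and $\phi(i)=e_i$, so that $\gamma=1/d$. If $0<\epsilon\le1/20$ and $d\ge\log(k)/\epsilon$, then every prior satisfies*
$$\log\frac1{\alpha_{\log k-\epsilon}}\le\epsilon d\Big(1+\frac{2\epsilon}{\log k}\Big)+\log(kd).$$

**Proposition 2.3.** *For each $\epsilon>0$ and all sufficiently large $k$, we have $\alpha_{\log k-\epsilon}(\mathcal N_\tau)\ge k^{-48d}$ for all $d,\mu,\phi,\tau$.*

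## 3. From the Gaussian Prior to All Priors

Let $\alpha^*(k,d,\epsilon)$ be the infimum of $\alpha_{\log k-\epsilon}(\nu)$ over all $\mu$, $\phi$ and $\nu$. Our main lower bound needs no assumption on norms or conditioning. Write $\log_+t=\max(0,\log t)$.

**Theorem 3.1.** *Let $d\ge2$ and $C/k\le\epsilon\le\log k-2$. For every $\mu$ and $\phi$, the softmax family is covered by $N$ balls of radius $\log k-\epsilon$, where*
$$\log N\le\epsilon k\lfloor d/2\rfloor\left(1+C\,\frac{\log\log(\epsilon k)+\log_+(1/\epsilon)}{\log(\epsilon k)}\right).$$
*In particular, the same expression bounds $\log(1/\alpha^*)$.*

The idea is to describe only about $\epsilon k/\log k$ of the classes. Each costs about $m\log k$ nats and lowers the divergence by about $\log(k)/k$. Section 5 gives the proof.

**A matching example.** Take $m$ orthogonal planes in $\mathbb R^d$ and put a regular $k$-gon in each. The input $(l,a)$ is uniform on $\{1,\dots,m\}\times\mathbb Z_k$, and $\phi(l,a)$ is the unit vector at angle $2\pi a/k$ in plane $l$. Draw independent uniform bijections $\sigma_1,\dots,\sigma_m$ from the classes to $\mathbb Z_k$, and set
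$$\beta_j=\tau\sum_{l=1}^m\phi(l,\sigma_l(j)).\tag{2}$$
Each class then owns one vertex of each polygon. Letting $\tau\to\infty$ gives the following bound (Section A).

**Theorem 3.2.** *For all $k,d\ge2$ and $\epsilon>0$,*
$$\log\frac1{\alpha^*}\ge\epsilon\lfloor d/2\rfloor\frac{\log k!}{\log k}\ge\epsilon k\lfloor d/2\rfloor\Big(1-\frac1{\log k}\Big).$$

**Implications.** As $k\to\infty$ with $k^{-o(1)}\le\epsilon\le\log k-2$, the two theorems give
$$\log(1/\alpha^*)=(1+o(1))\,\epsilon k\lfloor d/2\rfloor$$
uniformly in $d\ge2$. This is also the logarithm of the worst-case KL covering number of the softmax family at radius $\log k-\epsilon$. To leading order, a third feature adds nothing to the first two, while a fourth doubles the exponent.

**Corollary 3.3.** *Fix $\epsilon>0$ and $\delta\in(0,1)$, and let $k\to\infty$.*

1. *The least $d$ for which some $\mu,\phi,\nu$ satisfy $k!\,\alpha_{\log k-\epsilon}(\nu)\le\delta$ is $(2+o(1))\log(k)/\epsilon$.*
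2. *If $\epsilon\le1/20$, the least $d$ for which every $(\mu,\phi)$ with $\gamma=1/d$ admits such a prior is $(1+o(1))\,k\log(k)/\epsilon$.*

*Proof.* Compare the exponents with $\log(k!/\delta)=(1+o(1))k\log k$. Part 1 follows from Theorems 3.1 and 3.2, padding with a zero feature if $d=1$. Part 2 follows from Theorems 2.1 and 2.2, since part 1 excludes $d<\log(k)/\epsilon$. □

## 4. Avoiding the Union Bound

For the prior (2), the threshold in Corollary 3.3 reflects a real failure of the test. Consider the predictor that puts nearly all its mass on class $a$ at $(1,a)$ and is uniform on the other polygons. For large $\tau$, its optimistic risk is close to $\log k-\log(k)/m$ for every draw of $\beta$. It therefore always passes when $m<\log(k)/\epsilon$.

Other priors behave very differently. Identify $\mathbb R^{2m}$ with $\mathbb C^m$, let $\mu$ be uniform on the unit sphere, and let $\phi(x)=x$. Draw a single $u\sim\mu$ and set
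$$\beta_j=\tau e^{2\pi ij/k}u.\tag{3}$$
The classes are equally likely. As $\tau\to\infty$, the label becomes a function of $x$, namely the sector containing $\langle x,u\rangle$, so the true model has risk tending to zero.

**Theorem 4.1.** *Let $d=2m\ge6$. Under (3), for every $k\ge2$, $\tau>0$ and predictor $q$,*
$$\mathbb E_\beta\big[(\log k-\tilde R_\beta(q))_+\big]\le\frac4{d-4}.$$
*Hence $\tilde R_\beta(q)\le\log k-\epsilon$ has probability at most $4/(\epsilon(d-4))$.*

The proof is in Section C. Conditioning on $\|u\|_2$ gives the same bound for standard Gaussian $u$, in which case the prior is multivariate normal.

Any even $d\ge4+4/(\epsilon\delta)$ thus keeps the accident probability at most $\delta$, however many classes there are. In that same dimension, Theorem 3.1 shows that the right side of (1) tends to infinity with $k$.

## 5. The Optimal Index: Proofs

We prove Theorem 3.1 by counting successively the sparse sign patterns of block constraints, the labelings, and the well-separated softmax models.

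### Counting sparse sign patterns

**Lemma 5.1.** *Let $w=(w_0,\dots,w_b)\in\mathbb R^{d_0}\times(\mathbb R^d)^b$, where $d_0\ge1$, and put $\Delta=d_0+bd$. Let $\ell_1,\dots,\ell_N$ be affine functions, each involving at most one block besides $w_0$. For $s>0$, the number of sets $\{i:\ell_i(w)>0\}$ of size at most $s$ is at most*
$$\big(30(1+s/\Delta)\big)^\Delta\,(2+N/s)^{bm+d_0}.$$

*Proof.* Choose a witness $w$ for each set. Lower the constant terms slightly, so that the sets are unchanged and no $\ell_i$ vanishes at a witness. Add $2\Delta$ constraints defining a coordinate box with all witnesses in its interior. Perturb all constant terms generically. Functions with a common zero now have linearly independent gradients. Put $t=bm+d_0$.

*Step 1: vertices of one polytope.* Take $f$ of these functions, including those of the box, and let $P$ be the set where all are nonpositive. We claim that $P$ has at most
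$$2^{b+1}\sum_{i\le t}\binom fi\tag{4}$$
vertices.

At a vertex $v$, exactly $\Delta$ constraints are tight. Each tight constraint has an associated *edge*, the direction that decreases it at unit rate and keeps the others tight.

Let $d_j$ count the tight constraints involving block $j\ge1$. Their block-$j$ gradients span $\mathbb R^d$, since otherwise some direction would preserve all tight constraints. Thus $d_j\ge d$. Moreover, an edge with zero $w_0$-component vanishes on every block that its own constraint does not involve. The edges therefore split into groups: group $0$ contains those that move $w_0$, and group $j\ge1$ contains those supported on block $j$. Let $n_j$ be the size of group $j$.

If $d_j=d$, each of these $d$ constraints can be relaxed by moving $w_j$ alone. As the edges are linearly independent, $n_j=d$. Since $\sum_{j\ge1}d_j\le\Delta$, this happens for all but at most $d_0$ blocks. Hence
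$$\sum_{j=0}^b\lfloor n_j/2\rfloor\le\frac\Delta2-(b-d_0)\Big(\frac d2-m\Big)\le t.$$

For each $j$, fix a linear functional $c_j$ of $w_j$ that is nonzero on every group-$j$ edge at every vertex. Scale $c_0$ so that $|c_0(e)|>\sum_{j\ge1}|c_j(e)|$ for all group-$0$ edges $e$. For $\xi\in\{\pm1\}^{b+1}$, let $c_\xi=\sum_j\xi_jc_j$. On a group-$j$ edge, $c_\xi$ has the sign of $\xi_jc_j$.

At $v$, we can therefore choose $\xi$ so that $c_\xi$ decreases along at most $\lfloor n_j/2\rfloor$ edges of each group and increases along the rest. Let $I$ be the set of constraints whose edges are decreasing, so that $|I|\le t$. Every point of $P$ at which $I$ is tight equals $v$ plus a nonnegative combination of increasing edges. Thus $v$ is the unique minimizer of $c_\xi$ among these points. The pair $(\xi,I)$ determines $v$, which proves (4).

*Step 2: sampling.* The witnesses lie in distinct cells of the arrangement inside the box. Each of these cells has a vertex at which at most $s$ of the $\ell_i$ are positive. Call such vertices *shallow*. Each touches at most $2^\Delta$ cells.

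Keep the box, and keep each $\ell_i$ independently with probability $\theta=\Delta/(s+\Delta)$. A shallow vertex is a vertex of the resulting polytope with probability at least $\theta^\Delta(1-\theta)^s\ge(\theta/e)^\Delta$.

The number $f$ of kept constraints has mean $F=\theta N+2\Delta$. Independence gives $\mathbb E\binom fi\le F^i/i!$, so
$$\mathbb E\sum_{i\le t}\binom fi\le(F/\Delta)^te^\Delta\le(2+N/s)^te^\Delta.$$
By (4), the number of witnesses is at most $2^\Delta(e/\theta)^\Delta\,2^{b+1}e^\Delta(2+N/s)^t$. Finally, $b+1\le\Delta$ and $4e^2<30$. □

### Counting labelings

We allow arbitrary offsets in the scores, which will let us handle random labels.

**Lemma 5.2.** *Let $b\ge4$, $L\ge1$ and $n\le Lbd$. Fix $\phi_1,\dots,\phi_n\in\mathbb R^d$ and real numbers $g_{ij}$. As $\beta$ varies, the number of labelings*
$$i\mapsto\arg\max_{1\le j\le b}\,(\beta_j^\top\phi_i+g_{ij}),$$
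*with ties going to the smallest $j$, is at most $b^{bm}(2L\log b)^{Cbd}$.*

The leading term is sharp, because the polygons in (2) give $(b!)^m$ labelings of $bm$ points.

*Proof.* Choose a witness for each labeling. Put $z_{ij}=\beta_j^\top\phi_i+g_{ij}-\zeta j$. For small enough $\zeta>0$, these scores have no ties at the witnesses and give the same labelings.

Fix a witness, and draw a uniform set $S$ of $h=\lceil b/\log b\rceil$ classes. At point $i$, let $a_i$ be the best class in $S$, and let $T_i$ be the set of classes that beat $a_i$. Since $\mathbb P[|T_i|\ge u]\le(1-h/b)^u$ for integers $u\ge0$, comparison with a geometric variable gives $\mathbb E(|T_i|+1)^2\le2\log^2b$. So some $S$ satisfies
$$\sum_i(|T_i|+1)^2\le s:=2Lbd\log^2b.$$

Using this $S$, we describe the labeling in four stages. Recall that $N$ affine functions of $\Delta$ variables have at most $(e(1+N/\Delta))^\Delta$ strict sign patterns.

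1. There are at most $2^b$ choices of $S$.
2. The $a_i$ are determined by at most $nh^2$ comparisons in $hd$ variables. This gives at most $(e(1+Lb^2))^{hd}$ choices.
3. Given the $a_i$, the $T_i$ record which of the functions $z_{ij}-z_{ia_i}$, $j\notin S$, are positive. Apply Lemma 5.1 with $w_0=(\beta_j)_{j\in S}$ and one block for each other class. Here $N\le nb$, so $2+N/s\le b$. This gives at most $(30(1+2L\log^2b))^{bd}\,b^{bm+hd}$ choices.
4. The winners within the sets $T_i\cup\{a_i\}$ are determined by at most $s$ comparisons in $bd$ variables. This gives at most $(e(1+2L\log^2b))^{bd}$ choices.

Multiply these bounds, using $h\le b$ and $b^h\le e^{2b}$. □

### Covering in total variation

**Lemma 5.3.** *Let $b\ge4$ and $0<\rho\le1$. For any $\mu$ and $\phi$, the $b$-class softmax family has a $\rho$-cover in the distance $\mathbb E_x\mathrm{TV}$ of size at most $b^{bm}(2\log(b)/\rho)^{Cbd}$.*

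*Proof.* We use the packing argument of Dudley (1978). Suppose that $M\ge2$ models are pairwise more than $\rho$ apart. If $g_1,\dots,g_b$ are independent standard Gumbel variables, then $\arg\max_j(\beta_j^\top\phi(x)+g_j)$ has law $p_\beta(\cdot\mid x)$ (McFadden, 1974). So any two of the models give different labels to a shared random $(x,g)$ with probability more than $\rho$.

Take $n=\lceil2\log(M)/\rho\rceil$ independent draws. Since $\binom M2e^{-\rho n}<1$, some outcome gives $M$ distinct labelings. Put $u=\log(M)/(bd)$ and apply Lemma 5.2 with $L=(1+2u)/\rho$:
$$u\le\frac md\log b+C\log\frac{2\log b}\rho+C\log(1+2u).$$
This first implies $u\le C\log(b/\rho)$. Substituting that estimate into the last term gives $u\le(m/d)\log b+C\log(2\log(b)/\rho)$. A maximal separated set is the required cover. □

### Proof of Theorem 3.1

Let $b\ge8$ be the least integer with $b(\log b-2)\ge\epsilon k$. Since $\epsilon\le\log k-2$, we have $b\le k$. Put $\eta=b/k$ and $\rho=\eta/(4\log b)$.

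Given $p=p_\beta$, let $J$ consist of the $b$ classes with the largest marginal probabilities, so that $\mathbb E_x\,p(J\mid x)\ge\eta$. Conditioning $p$ on $J$ gives a $b$-class softmax model $p_J$. Let $\hat p$ approximate $p_J$ in the cover of Lemma 5.3, and let $\bar p=\hat p/2+1/(2b)$. Define
$$q(j\mid x)=\begin{cases}\eta\,\bar p(j\mid x),&j\in J,\\ 1/k,&j\notin J.\end{cases}$$

**The radius.** Fix $x$ and write $v=\mathrm{TV}(p_J,\hat p)$. The classes with $p_J(j)>2\hat p(j)$ have $p_J$-mass at most $2v$. The ratio $p_J/\bar p$ is at most $2b$ on these classes and at most $4$ on the others. So $\mathrm{KL}(p_J\,\|\,\bar p)\le\log4+2v\log b$, and
$$\begin{aligned}\mathrm{KL}(p\,\|\,q)&\le(1-p(J))\log k+p(J)\big(\log(k/b)+\mathrm{KL}(p_J\,\|\,\bar p)\big)\\&\le\log k-p(J)\log(b/4)+2v\log b.\end{aligned}$$
Averaging over $x$, and using $\log4+\frac12<2$, gives
$$\mathrm D(p\,\|\,q)\le\log k-\eta(\log b-2)\le\log k-\epsilon.$$

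**The number of balls.** There are at most $(e/\eta)^b$ choices of $J$. Therefore
$$\log N\le bm\log b+Cbd\log\frac{2\log b}\eta.$$
Put $K=\epsilon k$, which exceeds a large constant. Minimality of $b$ gives $K\le b\log b\le K+3b$, and hence $b\le2K/\log K$. Also $1/\eta\le\log(b)/\epsilon$ and $d\le3m$. Substituting,
$$\log N\le mK+\frac{CmK}{\log K}\big(\log\log K+\log_+(1/\epsilon)\big).\qquad\square$$

## 6. Discussion

With many classes and a small fixed margin $\epsilon$, good conditioning alone guarantees an exponent of about $\epsilon d$. Choosing the features and prior together raises it to $\epsilon k\lfloor d/2\rfloor$, and no further. To certify the test with fewer than about $2\log(k)/\epsilon$ features, one must analyze the optimistic risk directly, as in Theorem 4.1.

Like the theorem they sharpen, our constructions do not impose the three-view assumption. Our lower bounds on $\alpha^*$ hold for all priors on the softmax family, so restricting the prior cannot evade them. Theorem 3.1 requires $\epsilon k$ to be large, and we have not determined the exact exponent for bounded $k$.

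**Open question.** For $\epsilon=k^{-a}$ with $0<a<1$, our exponents agree up to a factor $O(1/(1-a))$. Is $\epsilon k\lfloor d/2\rfloor$ still the leading term?

**Open question.** Among priors with balanced, nearly deterministic labels, what is the least dimension in which the accident probability can be at most $\delta$ for all large $k$?

## A. Proofs of Theorems 2.1 and 3.2

Both proofs bound an exponential moment and then apply the following lemma.

**Lemma A.1.** *Let $\nu_\tau$ be the law of $\tau\beta$ for $\beta\sim\nu$, and suppose the largest score is almost surely unique. Suppose that, for some $\Lambda>0$ and all $\tau$ and $q$,*
$$\mathbb E_{\beta\sim\nu_\tau}\exp\big(\Lambda(\log k-R_\beta(q))\big)\le1.\tag{5}$$
*Then $\limsup_{\tau\to\infty}\alpha_{\log k-\epsilon}(\nu_\tau)\le e^{-\Lambda\epsilon}$.*

*Proof.* Since $R=\mathrm D+H$, Markov's inequality gives
$$\alpha_{\log k-\epsilon}(\nu_\tau)\le\nu\{H_{\tau\beta}>\eta\}+e^{-\Lambda(\epsilon-\eta)}$$
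for every $\eta>0$. By dominated convergence, $H_{\tau\beta}\to0$ almost surely. Let $\tau\to\infty$ and then $\eta\to0$. □

*Proof of Theorem 2.1.* We use the following form of the Brascamp–Lieb inequality (Chen et al., 2015, Theorem 1(i)). If $Z_1,\dots,Z_n$ are jointly Gaussian, each is standard, and their joint covariance is at most $sI$, then $\mathbb E\prod_if_i(Z_i)\le\prod_i(\mathbb Ef_i(Z_i)^s)^{1/s}$ for nonnegative measurable $f_i$.

Let $u(x)=\phi(x)/\|\phi(x)\|_2$ and
$$G(\beta,x)=\sum_jp_\beta(j\mid x)\log(kq(j\mid x)).$$
This depends on $\beta$ only through the standard Gaussian vector $Z(x)=(\beta_j^\top u(x)/\tau)_j$. By symmetry $\mathbb E_\beta\,p_\beta(j\mid x)=1/k$, so Jensen's inequality gives $\mathbb E_\beta\,e^{G(\beta,x)}\le1$.

For fixed $x_1,\dots,x_n$, the joint covariance of the $Z(x_i)$ is the Gram matrix of the $u(x_i)$ tensored with $I_k$. Its norm is $n\gamma_n$, where $\gamma_n=\|\frac1n\sum_iu(x_i)u(x_i)^\top\|_{\mathrm{op}}$. Hence
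$$\mathbb E_\beta\exp\Big(\frac1{n\gamma_n}\sum_{i=1}^nG(\beta,x_i)\Big)\le1.$$

Now draw the $x_i$ independently from $\mu$. Almost surely, $\gamma_n\to\gamma$ and the average of $G$ tends to $\log k-R_\beta(q)$. The strong law applies even if this limit is $-\infty$, because $G\le\log k$. Fatou's lemma gives (5) with $\Lambda=1/\gamma$. Ties have probability zero because $\phi\ne0$ almost surely. □

*Proof of Theorem 3.2.* Put $s=k\log k/\log k!$. Bristiel & Caputo (2024, Corollary 1.14) prove that the permanent of a nonnegative $k\times k$ matrix is at most the product of the $\ell^s$-norms of its rows. Apply this to the matrix $(q(j\mid l,a)^{1/s})_{a,j}$, whose rows have norm $1$. For a uniform bijection $\omega$ from $\mathbb Z_k$ to the classes, we obtain
$$\mathbb E_\omega\prod_a\big(kq(\omega(a)\mid l,a)\big)^{1/s}\le\frac{k^{k/s}}{k!}=1.\tag{6}$$

Under (2), $p_\beta(j\mid l,a)=\kappa(a-\sigma_l(j))$, where $\kappa(t)\propto e^{\tau\cos(2\pi t/k)}$ is a distribution on $\mathbb Z_k$ with a unique mode. Therefore
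$$\log k-R_\beta(q)=\sum_t\kappa(t)X_t,\qquad X_t=\frac1{km}\sum_{l,a}\log\big(kq(\sigma_l^{-1}(a-t)\mid l,a)\big).$$
For each $t$, the maps $a\mapsto\sigma_l^{-1}(a-t)$ are independent uniform bijections. So (6) gives $\mathbb Ee^{\Lambda X_t}\le1$ for $\Lambda=km/s=m\log k!/\log k$. Jensen's inequality over $t$ gives (5). The theorem's second inequality follows from $k!\ge(k/e)^k$. □

## B. Proofs of Theorem 2.2 and Proposition 2.3

We use the identity $\log k-\mathrm D(p_\beta\,\|\,q)=H_\beta+\mathbb E\log(kq(y\mid x))$. We also use the fact that a distribution with largest mass $p_{\max}$ has entropy at least $-\log p_{\max}\ge1-p_{\max}$.

*Proof of Theorem 2.2.* Put $a=\log((1-\epsilon)k)$ and $t=\lceil\epsilon d/a\rceil$. The assumptions give $a\ge0.9\log k$ and $t\le2\epsilon d/a$. Consequently,
$$\frac td\log\frac k\epsilon\le\frac{2\epsilon}{0.9}\big(1+\log_2(1/\epsilon)\big)\le1,$$
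and in particular $t\le d$.

Given $\beta$, let $j_i$ be a most likely class at input $i$. Put $\theta_i=1-p_\beta(j_i\mid i)$, and let $\bar\theta$ be the average of the $\theta_i$. On some cyclic interval $I$ of $t$ inputs, their average is at most $\bar\theta$. Let $q(j\mid i)=(1-\epsilon)\mathbf 1[j=j_i]+\epsilon/k$ for $i\in I$, and let $q$ be uniform elsewhere. Then
$$\log k-\mathrm D(p_\beta\,\|\,q)\ge\bar\theta+\frac td\Big(a-\bar\theta\log\frac k\epsilon\Big)\ge\frac{ta}d\ge\epsilon.$$
There are at most $dk^t$ such predictors. Since $\log(k)/a\le1+2\epsilon/\log k$, the bound follows. □

*Proof of Proposition 2.3.* Take $q(j\mid x)=\frac12\mathbf 1[j=1]+\frac1{2k}$. Let $f(\beta)$ be the $\mu$-probability that class $1$ is a most likely class. Since $-\log p+p\log k\ge\log\log k$ for all $p>0$,
$$\log k-\mathrm D(p_\beta\,\|\,q)\ge f(\beta)\log\log k-\log2.$$
For large $k$, this exceeds $\epsilon$ on the event $A=\{f\ge1/16\}$.

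Obtain $\nu'$ from $\mathcal N_\tau$ by multiplying $\beta_1$ by $2\sqrt{\log k}$. Then $\mathrm{KL}(\nu'\,\|\,\mathcal N_\tau)\le2d\log k$. The maximum of $k-1$ standard Gaussians exceeds $2\sqrt{\log k}$ with probability at most $1/k$. So for $k\ge10$,
$$\mathbb E_{\nu'}f\ge(1-1/k)\,\mathbb P[\mathcal N(0,1)>1]\ge1/8,$$
and hence $\nu'(A)\ge1/16$. Data processing gives
$$\nu'(A)\log\frac1{\mathcal N_\tau(A)}\le2d\log k+\log2.$$
Therefore $\mathcal N_\tau(A)\ge k^{-48d}$. □

## C. Proof of Theorem 4.1

We bound a maximum over classes by a sum of Fourier coefficients, in the spirit of Falconer's (1980) bounds for integrals over planes. We control the coefficients by an eigenvalue multiplicity argument, as in Sarnak & Xue (1991).

**Spherical harmonics.** We use the following standard facts (Folland, 1975; Rudin, 1980, §12.2). The space $L^2(\mu)$ is the orthogonal sum of the spaces $\mathcal H_{a,b}$ of harmonic polynomials homogeneous of degree $a$ in $x$ and $b$ in $\bar x$. These are pairwise inequivalent irreducible representations of the unitary group, and
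$$\dim\mathcal H_{a,b}=\frac{a+b+m-1}{m-1}\binom{a+m-2}a\binom{b+m-2}b.$$
If $a-b=n$, this dimension is at least $M_n=\binom{|n|+m-1}{m-1}$. For $m\ge3$, a telescoping sum gives $\sum_{n\ne0}1/M_n=2/(m-2)$. Let $g^{(n)}$ be the projection of $g$ onto the spaces with $a-b=n$.

**A bound uniform over classes.** Put $\theta_j=2\pi j/k$. Under (3), $kp_\beta(j\mid x)=\Psi(e^{-i\theta_j}\langle x,u\rangle)$, where
$$\Psi(\zeta)=\frac{k\exp(\tau\operatorname{Re}\zeta)}{\sum_l\exp(\tau\operatorname{Re}(e^{-i\theta_l}\zeta))}.$$
Since $\Psi$ is smooth, the Fourier series $\Psi(e^{-i\theta}\zeta)=\sum_n\Psi_n(\zeta)e^{in\theta}$ converges uniformly for $|\zeta|\le1$. The $k$ rotations of $\Psi$ are nonnegative and sum to $k$. Hence $\Psi_0=1$ and $|\Psi_n|\le1$.

Define $(T_ng)(u)=\mathbb E_x[g(x)\Psi_n(\langle x,u\rangle)]$. This operator commutes with the unitary group, so it acts on each $\mathcal H_{a,b}$ by a scalar $\lambda$. Substituting $e^{it}x$ for $x$ shows that $\lambda=0$ unless $a-b=n$. The Hilbert–Schmidt norm of $T_n$ is at most $1$, so $|\lambda|^2\dim\mathcal H_{a,b}\le1$. Therefore $\|T_ng\|_2\le\|g^{(n)}\|_2/\sqrt{M_n}$.

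For real $g\in L^2(\mu)$, put $W_g=\sum_{n\ne0}|T_ng|$. The Fourier expansion gives the first bound below. The Minkowski and Cauchy–Schwarz inequalities give the second:
$$\max_j\,k\,\mathbb E_x[g(x)p_\beta(j\mid x)]\le\mathbb Eg+W_g(u),\qquad \mathbb E_uW_g^2\le\frac{2\operatorname{Var}(g)}{m-2}.\tag{7}$$

**Bounding the optimistic risk.** Let $g_j=\sqrt{kq(j\mid\cdot)}$, so that $\frac1k\sum_j\mathbb Eg_j^2=1$. Put
$$V=\frac1k\sum_j\operatorname{Var}(g_j),\qquad W=\frac1k\sum_jW_{g_j}.$$
For any permutation $\sigma$, the inequality $\log t\le t-1$ and (7) give
$$\begin{aligned}\mathbb E\log\big(kq(\sigma(y)\mid x)\big)&\le2\,\mathbb E\,g_{\sigma(y)}(x)-2\\&\le\frac1k\sum_j(2\,\mathbb Eg_j-2)+2W\\&\le2W-V.\end{aligned}$$
The last step uses $2t-2\le t^2-1$.

This bound does not depend on $\sigma$, so $\log k-\tilde R_\beta(q)\le2W-V$. If $V=0$, then $W=0$ almost surely and we are done. Otherwise $2W-V\le W^2/V$, and convexity together with (7) gives
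$$\mathbb E_\beta\big[(\log k-\tilde R_\beta(q))_+\big]\le\frac{\mathbb E_uW^2}V\le\frac2{m-2}=\frac4{d-4}.$$
The probability bound follows from Markov's inequality. □
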